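# How Large Must the Batch Be in Contrastive Learning? A Tight Worst-Case Answer for All Stateless Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning targets a loss with infinitely many negatives, but training sees only minibatches, so its gradients are biased. We determine how much of this bias can be removed by redesigning the loss. We allow every *stateless* loss, meaning any function of the encoder and of $B$ independent positive pairs. We measure the excess population contrastive loss of its minimizers, in the worst case over data distributions and classes of shared, unit-norm encoders.

The answer is governed by one explicit number $K$, which depends on the embedding dimension $d$ and the temperature $\beta\le1$, and is $\Theta(e^{1/\beta})$ when $d\ge\beta^{-2}$. The best achievable excess is $\max\{0,\log K-2\log B\}$, up to an additive $O(\log\log K)$. For any fixed target below $0.4$ nats, batch size $\Theta(\sqrt K)$ is necessary and sufficient. If a loss with values in $[-1,1]$ is minimized only to accuracy $2^{-D}$, with $D\ge4\log_2(2B/\beta)$, then $B\min\{B,D\}$ takes the place of $B^2$.

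The lower bounds rest on a new fact about sampling. A mixture of nearly uniform distributions on arbitrarily many points can generate exactly the same minibatches as a mixture of distributions on $O(B^2)$ points each.

## 1 Introduction

Contrastive learning works best with large batches [2, 3]. Chen et al. [1] attribute this to *gradient bias*. The target loss contains the logarithm of an expectation over negatives, and replacing that expectation by a minibatch average changes the expected gradient.

There are two kinds of remedy. The first redesigns the minibatch loss [5, 6, 7]. The second keeps state between minibatches, such as the per-example Gamma auxiliary variables of [1], moving averages [8], or Markov chains [9]. The first kind is simpler and applies to data that never repeat. Existing analyses bound the bias of particular losses, and so leave a basic question open: *is the need for large batches a defect of the losses in use, or is it shared by every possible loss?*

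We answer this question in the worst case over data distributions and encoder classes, for a shared encoder with unit-norm outputs. Our contributions are as follows.

- We identify the critical batch size up to constant factors, in every dimension $d\ge2$ and at every temperature $\beta\le1$. It is $\sqrt K$, where $K$ is the capacity of the sphere defined in (2). Below it, every stateless loss has a bad minimizer on some problem, even with unlimited data (Theorem 1).
- We construct an explicit loss that attains this threshold. Its loss bias and its relative gradient bias are at most $8K/B^2$ (Theorem 3).
- We determine the cost in precision. With $D$ bits of optimization accuracy, for $D\ge4\log_2(2B/\beta)$, a batch of size $B$ can act like one of size $B\min\{B,D\}$ and no larger, up to constants.
- We show that a collapse of the representation onto $O(B^2)$ points can be hidden exactly from minibatches of size $B$ (Theorem 4). The construction also removes the logarithmic loss from the threshold-degree lower bound of Sherstov and Wu [18] for surjectivity with a range of linear size (Appendix E).

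Thus, below the critical batch size, no choice of loss can do the job that [1] assigns to auxiliary variables.

## 2 The Limits of Minibatch Losses

Logarithms are natural unless marked. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

### 2.1 Contrastive Learning and Gradient Bias

**The Target Loss** Let $P$ be a distribution of positive pairs $(x,x^+)$ on an input space $\mathcal X$. A negative $x'$ is an independent copy of $x$. An encoder is a measurable map $f:\mathcal X\to\mathbb S^{d-1}$. Put

$$\kappa(v,w)\triangleq e^{(v^\top w-1)/\beta},\qquad z_f(x)\triangleq\mathbb E_{x'}\,\kappa(f(x),f(x')).$$

The contrastive loss with infinitely many negatives [1, 4] is

$$\mathcal L_{\rm con}(f)\triangleq-\mathbb E\log\frac{e^{f(x)^\top f(x^+)/\beta}}{\mathbb E_{x'}e^{f(x)^\top f(x')/\beta}}=\mathbb E\,\frac{1-f(x)^\top f(x^+)}{\beta}+\mathbb E\log z_f(x).\tag{1}$$

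**Minibatch Losses** A *minibatch loss* is any measurable function $\ell(f;\mathcal B)$ of an encoder and a batch $\mathcal B$ of $B$ independent pairs from $P$. It may inspect raw inputs and couple all the examples. It may be tailored to $\mathcal X$ and to the encoder class $\mathcal F$. It is stateless in the sense that it depends on $P$ only through $\mathcal B$. Independent internal randomness adds nothing, since it can be averaged out.

We rescale $\ell$ to take values in $[-1,1]$. Our hard instances have finite $\mathcal X$ and $\mathcal F$, so this excludes no loss on them. We call $\hat f\in\mathcal F$ a *$D$-bit minimizer* if

$$\mathbb E\,\ell(\hat f;\mathcal B)\le\inf_{f\in\mathcal F}\mathbb E\,\ell(f;\mathcal B)+2^{-D}.$$

The case $D=\infty$ is exact minimization. For finite $\mathcal F$, Hoeffding's inequality shows that empirical minimization over $O(4^D\log(2|\mathcal F|))$ batches returns a $D$-bit minimizer with probability $0.99$.

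The smallest excess that a minibatch loss can guarantee is

$$\mathcal E(B,D)\triangleq\sup_{\mathcal X,\mathcal F}\ \inf_\ell\ \sup_{P,\hat f}\Big[\mathcal L_{\rm con}(\hat f)-\inf_{f\in\mathcal F}\mathcal L_{\rm con}(f)\Big],$$

where $\hat f$ ranges over $D$-bit minimizers.

**The Capacity of the Sphere** Let $\sigma$ be the uniform distribution on $\mathbb S^{d-1}$, and define

$$K\triangleq\Big(\iint\kappa(v,w)\,d\sigma(v)\,d\sigma(w)\Big)^{-1}.\tag{2}$$

It counts the clusters that the loss can resolve. The even moments of a coordinate under $\sigma$ are at most those of $\mathcal N(0,1/d)$, so

$$e^{1/\beta-1/(2d\beta^2)}\le K\le e^{1/\beta}.$$

For fixed $d$ and $\beta\to0$, Laplace's method gives $K=\Theta(\beta^{-(d-1)/2})$.

### 2.2 The Critical Batch Size

Let $\Lambda(r)\triangleq r$ for $r\le1$ and $\Lambda(r)\triangleq1+\log r$ for $r>1$.

**Theorem 1.** *Let $d\ge2$, $0<\beta\le1$, $B\ge2$ and $4\log_2(2B/\beta)\le D\le\infty$. Put $M\triangleq B\min\{B,D\}$.*

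*(a) $\mathcal E(B,D)\le\Lambda(112K/M)+2^{-D/4}$, and $\mathcal E(B,\infty)\le\Lambda(8K/B^2)$.*

*(b) If $K\ge8$, then $\mathcal E(B,D)\ge\log(K/M)-2\log\log K-C$.*

*(c) If $M\le cK$, then $\mathcal E(B,D)\ge0.4$.*

*The loss in (a) does not depend on $\mathcal X$ or $\mathcal F$. The lower bounds hold with a finite input space and two encoders.*

Fix a target $\varepsilon\in(0,0.4)$. With exact minimization, the smallest adequate batch size lies between $\sqrt{cK}$ and $\lceil\sqrt{8K/\varepsilon}\rceil$. When $d\ge\beta^{-2}$ and $\beta\to0$, the theorem gives the following thresholds.

| Optimization accuracy | Critical batch size |
|---|---|
| Exact ($D=\infty$) | $\Theta(e^{1/(2\beta)})$ |
| Inverse polynomial in $K$ ($D=10/\beta$) | $\Theta(\beta e^{1/\beta})$ |

The usual InfoNCE estimate of mutual information saturates at $\log B$ [3]. Parts (a) and (b) say that an arbitrary loss can resolve about $2\log B$ nats of the target and no more. At accuracy polynomially small in $B/\beta$, its gain over $\log B$ is only doubly logarithmic.

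The obstruction extends to update directions that are not gradients of any loss, such as those using stop-gradient operations.

**Corollary 2.** *Take $D=\infty$, and let $\gamma>0$ be a lower bound supplied by Theorem 1(b) or (c). There are a finite input space and a smooth path of encoders $(f_\theta)_{\theta\in[0,1]}$ with the following property. For every estimator $g(\theta;\mathcal B)$ that is integrable in $\theta$, some $P$ satisfies*

$$\Big|\int_0^1\Big(\mathbb E\,g(\theta;\mathcal B)-\frac{d}{d\theta}\mathcal L_{\rm con}(f_\theta)\Big)d\theta\Big|\ge\gamma.$$

### 2.3 An Optimal Minibatch Loss

The augmentation in [1] is based on the Gamma identity $1/z=\int_0^\infty e^{-uz}du$. Its discrete counterpart is $1/z=\sum_{i\ge0}(1-z)^i$, and each term $(1-z)^i$ has an unbiased estimate from $i$ negatives. A batch supplies only the first $B$ terms, which we reweight.

Choose integers $m,k\ge1$ with $(2m-1)k\le B$. Let $U_{m-1}$ be the Chebyshev polynomial of the second kind, so that $U_{m-1}(\cos\phi)=\sin(m\phi)/\sin\phi$. Define coefficients $c_j$ by

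$$F(y)\triangleq\left(\frac{U_{m-1}\big((1-y)^{k/2}\big)}{m}\right)^4(1-y)^{k-1}=\sum_{j=0}^{B-1}c_j(1-y)^j.\tag{3}$$

This is a polynomial of degree $(2m-1)k-1$, because $U_{m-1}^4$ is even. For a batch $\{(x_l,x_l^+)\}_{l=1}^B$, set

$$\ell_{m,k}\triangleq\frac{1-f(x_1)^\top f(x_1^+)}{\beta}-\sum_{j=0}^{B-1}c_j\sum_{i=1}^j\frac1i\prod_{l=2}^{i+1}\big(1-\kappa(f(x_1),f(x_l))\big).\tag{4}$$

**Theorem 3.** *We have $|\ell_{m,k}|\le2/\beta+81^{m-1}B$. For every $P$ and $f$,*

$$0\le\mathbb E\,\ell_{m,k}-\mathcal L_{\rm con}(f)\le\Lambda\Big(\frac{2K}{km^2}\Big).$$

*If $f_\theta$ is differentiable and $\|\nabla_\theta(f_\theta(x)^\top f_\theta(x'))\|\le\beta G$ for all $x,x',\theta$, then*

$$\big\|\mathbb E\,\nabla_\theta\ell_{m,k}-\nabla_\theta\mathcal L_{\rm con}(f_\theta)\big\|\le\frac{2K}{km^2}\,G.$$

The choice $k=1$, $m=\lceil B/2\rceil$ gives $2K/(km^2)\le8K/B^2$. Smaller $m$ gives smaller coefficients and more bias.

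### 2.4 A Collapse That Minibatches Cannot See

To prove a lower bound we must defeat losses that do not approximate (1) at all and only rank encoders correctly. Approximate indistinguishability is not enough for this, since averaging over many batches detects any nonzero difference. Nor can we discard rare bad instances, since a loss may give them enormous weight. The next theorem meets both requirements.

**Theorem 4.** *For all integers $n\ge1$, $B\ge2$ and all $\delta\in(0,1/2]$, there are finitely supported priors $\Pi_0,\Pi_1$ on probability vectors $p\in\mathbb R^n$ such that:*

1. *under $\Pi_1$, always $p_i\ge(1-\delta)/n$ for all $i$;*
2. *under $\Pi_0$, always $|\operatorname{supp}p|\le CB^2/\delta^2$;*
3. *drawing $p$ from the prior and then $B$ independent samples from $p$ gives exactly the same law under both priors.*

The support bound does not depend on $n$. Lemma 10 turns this into a statement about learning. Given any minibatch loss, on some data it rates an encoder with $O(B^2)$ distinct outputs at least as highly as one spread almost uniformly over $n$ outputs.

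## 3 Conclusion and Limitations

For stateless losses and a shared unit-norm encoder, the worst-case need for large batches is governed by the ratio $K/(B\min\{B,D\})$. Methods with persistent state, including [1, 8, 9], are outside this class.

The lower bounds concern restricted encoder classes and do not say that a given dataset is hard. For finite $D$, they concern the worst $D$-bit minimizer. The loss that attains $\sqrt K$ has exponentially large coefficients, and Theorem 1 shows that comparable precision is unavoidable, so we do not propose it as a practical method. We have not optimized the constants. For two separate encoders the lower bounds remain valid, but our upper bound does not apply.

## A More Related Work

**Contrastive Learning** Wang and Isola [4] identify (1) as the large-batch limit of InfoNCE. Whiteley [10] bounds the bias of the decoupled loss [5] with $k$ negatives by $(e^{2/\beta}-1)^2/(8k)$, and shows that exponential dependence on $1/\beta$ is unavoidable for that loss. McAllester and Stratos [11] use a birthday argument to limit high-confidence lower bounds on mutual information from $N$ samples to about $2\log N$. Their argument concerns a single sample of size $N$ and does not constrain an average over arbitrarily many batches. *Theorem 1 covers all stateless losses with unlimited data, and its threshold is attained.*

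**Entropy Estimation** Polynomial approximation and moment matching are established tools for entropy estimation [12, 13, 14], where they yield sample complexity of order $K/\log K$ on $K$ symbols. The series underlying (4) appears in Zhang's estimator [23]. The quantity $-\mathbb E\log z_f$ is a similarity-sensitive entropy, and $K$ is the corresponding maximum diversity [22]. *The new requirement here is exact equality of batch laws, together with separation on every instance.*

**Polynomial Threshold Functions** Our interpolation nodes follow Špalek [15], and the usefulness of their decaying weights was shown in [16]. Transferring probability mass without changing low moments is due to [17, 18]. Bounded-support variants of $k$-wise independence are studied in [20]. The trade of degree for coefficient size in (3) follows an idea in [21]. Threshold-degree lower bounds for gap problems appear in [19], and approximate-degree or quantum lower bounds for image size appear in [16, 24]. *We combine a transfer along long lattice steps with a dyadic decomposition, which avoids logarithmic losses and gives a support bound independent of the alphabet size.*

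## B Proof of Theorem 3

We first show that few anchors have a small normalizer. This is where the shared encoder is used.

**Lemma 5.** *For every $P$, $f$ and $y>0$, we have $\Pr[z_f(x)\le y]\le Ky$.*

*Proof.* Let $\rho$ be the law of $f(x)$ restricted to the event $z_f(x)\le y$, and let $a$ be its mass. The kernel $\kappa$ is positive semidefinite, and $\int\kappa(v,w)\,d\sigma(w)=1/K$ for every $v$. Hence

$$0\le\iint\kappa\,d(\rho-a\sigma)\,d(\rho-a\sigma)=\iint\kappa\,d\rho\,d\rho-\frac{a^2}K\le ya-\frac{a^2}K.\qquad\square$$

The recurrence $U_{j+1}(s)=2sU_j(s)-U_{j-1}(s)$ shows that the absolute values of the coefficients of $U_j$ sum to at most $3^j$. Thus $\sum_j|c_j|\le81^{m-1}$, which gives the bound on $|\ell_{m,k}|$. Also $\sum_jc_j=F(0)=1$.

Put $s(y)=1-(1-y)^k$. From $|\sin m\phi|\le\min\{1,m|\sin\phi|\}$ we obtain, on $[0,1]$,

$$0\le F(y)\le F^*(y)\triangleq\min\{1,(m^2s(y))^{-2}\}\,(1-y)^{k-1}.$$

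The function $F^*$ is nonincreasing and at most $1$. Changing variables gives

$$\int_0^1F^*(y)\,dy=\frac1k\int_0^1\min\{1,(m^2s)^{-2}\}\,ds\le a\triangleq\frac2{km^2}.$$

Given $x_1$, write $z=z_f(x_1)$. The second term of (4), including its sign, has conditional mean

$$Q(z)=-\sum_jc_j\sum_{i=1}^j\frac{(1-z)^i}i.$$

We have $Q(1)=0$ and $Q'(z)=(1-F(z))/z$. Therefore

$$\mathbb E\,\ell_{m,k}-\mathcal L_{\rm con}(f)=\mathbb E\int_{z_f(x)}^1\frac{F(y)}y\,dy=\int_0^1F(y)\,\frac{\Pr[z_f(x)\le y]}y\,dy.\tag{5}$$

This is nonnegative. By Lemma 5 it is at most $\int_0^1F^*(y)\min\{K,1/y\}\,dy$. The weight $\min\{K,1/y\}$ is nonincreasing, while $0\le F^*\le1$ and $\int F^*\le a$. So the integral is at most

$$\int_0^a\min\{K,1/y\}\,dy=\Lambda(Ka).$$

Finally, we may differentiate (5) under the expectation, because the gradients are bounded and $z_f\ge e^{-2/\beta}$. The gradient bias equals $-\mathbb E[F(z_f)\nabla_\theta\log z_f]$, and $\|\nabla_\theta\log z_f\|\le G$. Each superlevel set of $F^*$ is an interval starting at $0$. Applying Lemma 5 to these sets gives $\mathbb EF^*(z_f)\le K\int_0^1F^*\le Ka$. $\square$

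## C Exact Moment Matching

Two random vectors *match* if every polynomial of total degree at most $B$ has the same mean under both. We write $|y|$ for the sum of the coordinates of a nonnegative vector $y$.

We first match two scalar distributions. We then remove the atypical outcomes from their $n$-fold products without changing the moments.

**Lemma 6.** *There are absolute constants $C_0,C_1$ with the following property. Let $0<\delta\le1/2$ and $\delta R\ge C_1$. For integers $y\ge1$ put*

$$\nu(y)\triangleq C_0\,\delta R^{-1}y^{-3}e^{-y/(2B)}.$$

*There are matching distributions $\mu_0,\mu_1$ on $[0,\infty)$ such that:*

- *$\mu_1$ gives mass $\nu(y)$ to each point $1+Ry$, and its remaining mass, at least $1/2$, to $1$;*
- *$\mu_0$ gives mass in $[\nu(y)/2,\,3\nu(y)/2]$ to each point $1+Ry$, mass at most $C/(\delta R)$ to $1+\delta R$, and its remaining mass, at least $1/2$, to $0$.*

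*Proof.* Use the nodes $\mathcal Y=\{\delta,2\}\cup\{1^2,2^2,\dots,B^2\}$. The Lagrange weights for evaluation at $0$ are

$$\lambda_y=\prod_{y'\in\mathcal Y\setminus\{y\}}\frac{y'}{y'-y}.$$

For $1\le j\le B$,

$$\prod_{i\le B,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(B!)^2}{(B-j)!\,(B+j)!}=2\prod_{i=1}^j\Big(1-\frac{2i-1}{B+i}\Big)\le2e^{-j^2/(2B)}.$$

The nodes $\delta$ and $2$ contribute factors of absolute value at most $2\delta/j^2$ and $4/j^2$. Hence

$$|\lambda_{j^2}|\le16\,\delta j^{-4}e^{-j^2/(2B)}.$$

The products $\prod_jj^2/|j^2-2|$ and $\prod_jj^2/(j^2-\delta)$ are bounded by absolute constants. Hence $|\lambda_2|\le C\delta$ and $0<\lambda_\delta\le C$.

Set $\psi(y)=\lambda_y/(1+Ry)$ on $\mathcal Y$ and $\psi=0$ elsewhere. Then $0<\psi(\delta)\le C/(\delta R)$. For a suitable $C_0$, we also have $|\psi(y)|\le\nu(y)/2$ at every integer $y\ge1$.

Let $\varphi$ be a polynomial of degree at most $B$. Then $(\varphi(1+Ry)-\varphi(0))/(1+Ry)$ is a polynomial in $y$ of degree less than $B$. Interpolating it at $0$ gives

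$$\varphi(1)-\varphi(0)=\sum_{y\in\mathcal Y}\psi(y)\big(\varphi(1+Ry)-\varphi(0)\big).\tag{6}$$

Let $\alpha=1-\sum_y\nu(y)$, the mass of $\mu_1$ at $1$. Give $\mu_0$ mass $\nu(y)+\alpha\psi(y)$ at $1+Ry$ for integers $y\ge1$, mass $\alpha\psi(\delta)$ at $1+\delta R$, and the rest at $0$. For large $C_1$, both remaining masses are at least $1/2$. By (6), $\varphi-\varphi(0)$ has the same mean under $\mu_0$ and $\mu_1$. $\square$

**Lemma 7.** *Let $w$ be a probability mass function on $\{0,1,2,\dots\}$. Suppose that, for some $A\ge1$ and $S>0$,*

$$w(y)\le Ae^{-(y-y')/S}\,w(y')\qquad\text{whenever }y'\le y.$$

*For every $r\ge1$, the product $w^{\otimes r}$ matches a distribution on*

$$\Omega=\{y\in(\operatorname{supp}w)^r:\ |y|\le T\},\qquad T\triangleq4rB+4S\big(3B+r\log(2A)\big).$$

*Proof.* Write $W=w^{\otimes r}$, and let $\varphi$ have degree at most $B$. Fix $y$ with $|y|>T$, and put $h=\lfloor y/(4B)\rfloor$ coordinatewise. Interpolating $s\mapsto\varphi(y-sh)$ at $s=B,\dots,2B$ gives

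$$\varphi(y)=\sum_{j=B}^{2B}\gamma_j\,\varphi(y-jh),\qquad|\gamma_j|=\frac Bj\binom{2B}B\binom B{j-B}.$$

In particular $\sum_j|\gamma_j|\le8^B$. Each $y-jh$ is nonnegative, and $j|h|\ge T/4-rB$. The hypothesis on $w$ then gives

$$W(y)\le A^re^{-(T/4-rB)/S}\,W(y-jh)=2^{-r}e^{-3B}\,W(y-jh).$$

For fixed $j$, the map $y\mapsto y-jh$ is at most $2^r$-to-one. Indeed, in one coordinate it sends $4Bh+b$ to $(4B-j)h+b$, where $0\le b<4B$ and $4B-j\ge2B$. Summing over $y$,

$$\sum_{|y|>T}|\varphi(y)|W(y)\le8^Be^{-3B}\sum_y|\varphi(y)|W(y)\le\frac12\sum_y|\varphi(y)|W(y).$$

The sums are finite because $w$ has an exponential tail. Consequently, $\varphi\ge0$ on $\Omega$ implies $\mathbb E_W\varphi\ge0$.

Suppose the vector of moments of $W$ lay outside the convex hull of the moment vectors of the finitely many points of $\Omega$. A separating hyperplane would give a polynomial that is nonnegative on $\Omega$ and has negative mean, a contradiction. $\square$

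We will use one special case repeatedly. For $w=\mathrm{Binomial}(n',\pi)$ with $\pi\le1/2$, we have $w(i)\le(2n'\pi/i)\,w(i-1)$. For $y'\le y$ this yields

$$e^{y-y'}w(y)\le\frac{(2en'\pi)^{y-y'}}{(y-y')!}\,w(y')\le e^{2en'\pi}\,w(y').$$

Lemma 7 with $r=S=1$ gives a matching integer variable $Y\in[0,n']$ with $Y\le22(B+n'\pi)$.

Now choose a uniformly random subset of $[n']$ of size $Y$. It contains any $j\le\min\{B,n'\}$ given elements with probability $\mathbb E\binom Yj/\binom{n'}j=\pi^j$. By inclusion–exclusion we obtain:

$(\ast)$ *There is a random subset of $[n']$, always of size at most $22(B+n'\pi)$, any $B$ or fewer of whose membership indicators are independent $\mathrm{Bernoulli}(\pi)$ variables.*

**Lemma 8.** *Under the hypotheses of Lemma 6, for every $n\ge1$ there are matching random vectors $X^0,X^1\in[0,\infty)^n$. Their entries lie in the supports of $\mu_0$ and $\mu_1$ respectively, and they always satisfy*

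$$\min_iX^1_i\ge1,\qquad|X^1|\le n+C(\delta n+RB^2),$$

$$|\operatorname{supp}X^0|\le C\Big(B^2+\frac n{\delta R}\Big),\qquad|X^0|\le C(n+RB^2).$$

*Proof.* The products $\mu_0^{\otimes n}$ and $\mu_1^{\otimes n}$ match. We modify each while preserving its moments. Fix $\mu\in\{\mu_0,\mu_1\}$, and call its atom at $0$ or $1$ the *base value*.

Let $L=\lceil\log_2B\rceil$. Divide the points $1+Ry$, for integers $y\ge1$, into classes. Class $l<L$ has $2^l\le y<2^{l+1}$, and class $L$ has $y\ge2^L$. For $0\le l\le L$, class $l$ has mass at most $C\delta4^{-l}/R$. For $\mu_0$, the point $1+\delta R$ forms one extra class.

We can sample $\mu^{\otimes n}$ with one stage per class. At each stage, every unassigned coordinate independently joins the current class with the appropriate conditional probability. Since the base value has mass at least $1/2$, this probability is at most $1/2$ and at most twice the mass of the class. At the end, unassigned coordinates take the base value, and the others draw their values independently within their classes.

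Replace the selection at each stage by the subset from $(\ast)$, working from the first stage to the last. Each replacement preserves moments. To see this, condition on the earlier stages. The later stages are still independent across coordinates, and a monomial of degree at most $B$ involves at most $B$ coordinates. Its conditional mean therefore depends only on the joint law of at most $B$ current indicators, which is unchanged.

After these replacements, the size $r_l$ of class $l$ always satisfies

$$r_l\le C\big(B+\delta n4^{-l}/R\big),$$

and the extra class has size at most $C(B+n/(\delta R))$. The values of $y$ in the classes $l<L$ sum to at most

$$\sum_{l<L}2^{l+1}r_l\le C(B^2+\delta n/R).$$

Within class $L$, the law of $y-2^L$ satisfies Lemma 7 with $A=3$ and $S=2B$. Conditionally on all the assignments, replace these $r_L$ values jointly by the matching vector from that lemma, independently of the other values. This preserves moments too. The values of $y$ in class $L$ now sum to at most $C(Br_L+B^2)\le C(B^2+\delta n/R)$.

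Hence the total of $y$ over the classes $0,\dots,L$ is always at most $C(B^2+\delta n/R)$. Since each such $y$ is at least $1$, this also bounds the number of coordinates in these classes. Together with the bound on the extra class, this proves all four claims. $\square$

### C.1 Proof of Theorem 4

If $n<C_1B^2/\delta^2$, let both priors be concentrated on the uniform vector. Otherwise apply Lemma 8 with $R=\delta n/B^2$. The resulting vectors take finitely many values.

Let $\Pi_s$ be the law of $X^s/|X^s|$ after reweighting the law of $X^s$ by $|X^s|^B/\mathbb E|X^s|^B$. The two normalizing constants are equal and positive, and the zero vector receives weight zero. The probability of observing $(i_1,\dots,i_B)$ is

$$\frac{\mathbb E[X^s_{i_1}\cdots X^s_{i_B}]}{\mathbb E|X^s|^B},$$

which does not depend on $s$.

Under $\Pi_1$, every $p_i$ is at least $1/(n(1+C\delta))\ge(1-C\delta)/n$. Under $\Pi_0$, the support has size at most $CB^2/\delta^2$. Running the argument with $\delta$ divided by a suitable absolute constant finishes the proof. $\square$

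## D From Minibatches to Excess Loss

In all hard instances we take $x^+=x$, so the first term of (1) vanishes. We write $H$ for Shannon entropy.

**Lemma 9.** *Let $0<\eta\le1$ and $1\le n\le\eta K/4$. There are $v_1,\dots,v_n\in\mathbb S^{d-1}$ with the following property. If $f(x)=v_{I(x)}$ and the label $I(x)$ has law $\pi$, then*

$$-H(\pi)\le\mathbb E\log z_f(x)\le-H(\pi)+\eta.$$

*Proof.* Draw $2n$ points independently from $\sigma$. Each sum $\sum_{j\ne i}\kappa(v_i,v_j)$ has mean $(2n-1)/K\le\eta/2$. For some outcome their average is at most $\eta/2$, so at least $n$ of them are at most $\eta$. Keep $n$ such points.

An anchor with label $i$ has $z_f=\pi_i+e_i$, where $e_i=\sum_{j\ne i}\kappa(v_i,v_j)\pi_j$. Thus

$$0\le\mathbb E\log z_f+H(\pi)=\sum_{i:\,\pi_i>0}\pi_i\log(1+e_i/\pi_i)\le\sum_ie_i\le\eta.\qquad\square$$

Fix $n$ and $\delta\in(0,1/2]$. Call a probability vector on $[n]$ *spread* if all its entries are at least $(1-\delta)/n$. Call it *sparse* if its support has size at most $C_2M/\delta^2$, for a sufficiently large absolute constant $C_2$.

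**Lemma 10.** *Assume the hypotheses of Theorem 1. Let $P_{p,q}$ be data distributions indexed by probability vectors $p,q$ on $[n]$. Suppose that a fixed randomized rule generates a batch from $P_{p,q}$ out of $B$ samples from $p$ and $B$ samples from $q$. For $\mathcal F=\{f_0,f_1\}$ and any minibatch loss, one of the following holds:*

- *$f_0$ is a $D$-bit minimizer for some spread $p$ and sparse $q$;*
- *$f_1$ is a $D$-bit minimizer for some sparse $p$ and spread $q$.*

*Proof.* We first construct a prior $\Pi_1$ on spread vectors and a prior $\Pi_0$ on sparse vectors whose $B$-sample laws are within $2^{-D}/8$ in total variation. Let $J=\lceil3D\rceil$, with $J=\infty$ if $D=\infty$.

If $J\ge B$, then $B^2\le4M$, and Theorem 4 gives such priors with distance zero.

If $J<B$, put $r=\lceil12B/J\rceil\le13B/J$. When $n<r$, the uniform vector is both spread and sparse, and we use it for both priors. Otherwise split $[n]$ into $r$ nonempty blocks of size at most $2n/r$. Give each block total probability proportional to its size, which is at most $J/(6B)$. Draw the conditional distributions within the blocks independently from the priors of Theorem 4, with $J$ in place of $B$.

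The resulting vector is spread under $\Pi_1$. Under $\Pi_0$ its support has size at most $CrJ^2/\delta^2\le C_2M/\delta^2$. The sequence of blocks visited by the samples has the same law under both priors. Given that sequence, the samples also have the same law, unless some block is visited more than $J$ times. This has probability at most

$$r\binom BJ\Big(\frac J{6B}\Big)^J\le r\Big(\frac e6\Big)^J\le13B\,2^{-3D}\le\frac{2^{-D}}8.$$

Now let $\Delta(p,q)=\mathbb E[\ell(f_0;\mathcal B)-\ell(f_1;\mathcal B)]$ under $P_{p,q}$. The batch laws under $\Pi_1\otimes\Pi_0$ and $\Pi_0\otimes\Pi_1$ are within $2^{-D}/4$ in total variation, and the integrand lies in $[-2,2]$. So the two averages of $\Delta$ differ by at most $2^{-D}$.

If both conclusions failed, then $\Delta>2^{-D}$ throughout the first support and $\Delta<-2^{-D}$ throughout the second. This is a contradiction, including when $D=\infty$. $\square$

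### D.1 Proof of Theorem 1

**Part (a).** Use the loss $\ell_{m,k}/V$, where $V=2/\beta+81^{m-1}B$. By Theorem 3, every $D$-bit minimizer $\hat f$ and every $f\in\mathcal F$ satisfy

$$\mathcal L_{\rm con}(\hat f)\le\mathbb E\,\ell_{m,k}(\hat f)\le\mathbb E\,\ell_{m,k}(f)+V2^{-D}\le\mathcal L_{\rm con}(f)+\Lambda\Big(\frac{2K}{km^2}\Big)+V2^{-D}.$$

For $D=\infty$, take $k=1$ and $m=\lceil B/2\rceil$. For finite $D$, take

$$m=\min\{\lceil B/2\rceil,\lceil D/14\rceil\},\qquad k=\lfloor B/(2m-1)\rfloor.$$

Then $k\ge B/(4m)$, so $km^2\ge M/56$. Also $81^{m-1}\le2^{D/2}$, so $V\le2^{D/2}\cdot2B/\beta\le2^{3D/4}$.

**Part (b).** Let $n=\lfloor K/4\rfloor\ge K/8$ and $\delta=1/\log K$. Take the vectors of Lemma 9 with $\eta=1$. Set

$$\mathcal X=[n]^2,\qquad P_{p,q}=p\otimes q,\qquad f_1(i,j)=v_i,\qquad f_0(i,j)=v_j.$$

If $p$ is spread, concavity gives $H(p)\ge(1-\delta)\log n\ge\log n-1$. If $q$ is sparse, then $H(q)\le\log(C_2M/\delta^2)$. By Lemma 9,

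$$\mathcal L_{\rm con}(f_0)-\mathcal L_{\rm con}(f_1)\ge H(p)-H(q)-1\ge\log(K/M)-2\log\log K-C.$$

The same bound holds with the encoders exchanged when $p$ is sparse and $q$ is spread. Lemma 10 completes the proof.

**Part (c).** Let $\delta=\eta=1/100$ and $n=\lfloor K/800\rfloor$. If $M\le cK$ with $c$ small enough, then $n\ge1$ and every sparse vector has support of size at most $n/100$. Take $2n$ vectors $v_{1,i},v_{2,i}$, $i\in[n]$, from Lemma 9.

Let $\mathcal X=\{1,2,3\}\times[n]$, and let $u$ be uniform on $[n]$. Under $P_{p,q}$ the first coordinate is uniform. The second has law $p$, $q$ or $u$ according as the first is $1$, $2$ or $3$. Both encoders send $(1,i)$ to $v_{1,i}$ and $(2,i)$ to $v_{2,i}$. They differ on the third part:

$$f_0(3,i)=v_{1,i},\qquad f_1(3,i)=v_{2,i}.$$

Let $H_s$ be the label entropy of $f_s$, and let

$$\mathrm{JS}(p,u)=H\big(\tfrac{p+u}2\big)-\tfrac12H(p)-\tfrac12H(u)$$

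be the Jensen–Shannon divergence. The chain rule for entropy gives

$$H_1-H_0=\tfrac23\big(\mathrm{JS}(q,u)-\mathrm{JS}(p,u)\big).$$

If $p$ is spread, then $p=(1-\delta)u+\delta p'$ for a probability vector $p'$. Convexity gives $\mathrm{JS}(p,u)\le\delta\log2$.

The quantity $\mathrm{JS}(q,u)$ is the mutual information between a fair choice of $q$ or $u$ and one sample from the chosen law. If $q$ is sparse, testing membership in $\operatorname{supp}q$ identifies the choice with error at most $1/200$. Fano's inequality gives $\mathrm{JS}(q,u)\ge\log2-0.032$.

Therefore

$$\mathcal L_{\rm con}(f_0)-\mathcal L_{\rm con}(f_1)\ge H_1-H_0-\eta\ge\tfrac23(0.99\log2-0.032)-0.01>0.4.$$

The case of sparse $p$ and spread $q$ is symmetric, and Lemma 10 applies again. $\square$

### D.2 Proof of Corollary 2

Take the two encoders from part (b) or (c). Since $\mathcal X$ is finite and $d\ge2$, a smooth path of encoders joins them. Define

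$$\ell(f_0;\mathcal B)=0,\qquad\ell(f_1;\mathcal B)=\int_0^1g(\theta;\mathcal B)\,d\theta.$$

Apply Lemma 10 with $D=\infty$ to a positive rescaling of $\ell$. For some $P$, the difference $\mathcal L_{\rm con}(f_1)-\mathcal L_{\rm con}(f_0)$ has absolute value at least $\gamma$, while $\mathbb E\int_0^1g\,d\theta$ is zero or has the opposite sign. The two quantities therefore differ by at least $\gamma$. $\square$

## E An Application to Threshold Degree

For maps $[N]\to[r]$ with $r=\lfloor cN\rfloor$, Sherstov and Wu [18, Corollary 4.12] prove that surjectivity has threshold degree $\Omega(\sqrt{N/\log N})$. Lemma 8 removes the logarithm, even under a gap promise.

**Corollary 11.** *Let $c>0$ be a sufficiently small constant, let $N$ be large, and put $r=\lfloor cN\rfloor$. Suppose that a real polynomial in the indicators $\mathbf 1[\tau(i)=j]$ is positive on every surjection $\tau:[N]\to[r]$, and negative whenever the image of $\tau$ has at most $r/2$ elements. Then its degree is $\Omega(\sqrt N)$.*

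*Proof.* Apply Lemma 8 with $n=r-1$, $\delta=1/2$, a large even constant $R$, and $B=\lfloor c'\sqrt r\rfloor$. All entries of $X^0$ and $X^1$ are integers. Choose $R$, then $c'$, then $c$, so that always $|\operatorname{supp}X^0|+1\le r/2$ and $|X^0|,|X^1|<N$.

Given $X^s$, choose $\tau$ uniformly among the maps with fiber sizes $X_1^s,\dots,X_{r-1}^s,\,N-|X^s|$. For $s=1$ it is always surjective. For $s=0$ its image always has at most $r/2$ elements.

The conditional mean of any monomial of degree at most $B$ in the indicators is a polynomial of degree at most $B$ in $X^s$. Hence every polynomial of degree at most $B$ has the same mean in the two cases, and it cannot have the required signs. $\square$
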